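# On the Size of Optimal Menus at High Minimum Valuations for Distributions with Nondecreasing Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers $n$ items to one additive buyer whose valuations are independent. For two items with positive, nondecreasing, continuously differentiable densities, Thirumulanathan (2026) proved that a deterministic mechanism is optimal once the minimum valuation $c$ of one item is high enough. We show that this theorem fails as soon as the density of that item vanishes at the single point $c$, and we quantify the failure.

For every $n\ge2$ we construct $n-1$ items with positive, nondecreasing, continuously differentiable densities and the following property. Suppose the last item has a nondecreasing hazard rate, and its density vanishes smoothly to order $k\ge1$ at its minimum valuation $c$. Then, for all large $c$, every optimal mechanism offers an $(n-1)$-dimensional family of lotteries, and every menu of size $m$ loses revenue $\Omega(c^{-1/k}m^{-4/(n-1)})$. Such families also occur for suitable positive densities, arbitrarily close in ratio to a value of $c$ at which separate sale of the last item is optimal. For two items the exponent $4$ is exact: every fixed continuously differentiable density satisfying the hazard rate condition admits menus of size $m$ with loss $O(m^{-4})$.

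## 1 Introduction

Consider a seller who wants to maximize her expected revenue from several items and a single buyer. With one item, a posted price is optimal (Myerson, 1981). With two items, an optimal menu may need a continuum of lotteries (Daskalakis et al., 2017). It is therefore natural to look for conditions that restore simplicity.

Thirumulanathan (2026) found such a condition. Call a density on an interval *standard* if it is positive, nondecreasing and continuously differentiable. Take two items with standard densities, and shift the support of the second to the right. He proved that the optimal mechanism eventually becomes deterministic. He conjectured that, with two low items and one high item, it is optimal to sell the high item separately at its minimum valuation.

He also asked whether determinism extends to more general distributions. His Beta$(3,3)$ example shows that individual sale can fail to be optimal. That density is neither monotone nor positive, however, and the example does not decide whether lotteries are needed.

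We prove that his theorem does not extend even to the density $g(s)=2s$, which misses being standard at one point. Let $\mathrm{Rev}$ be the optimal revenue and $\mathrm{Rev}_m$ the best revenue from menus of size at most $m$. Our results are as follows.

1. **A lower bound at every high minimum valuation (Theorem 2).** We construct $n-1$ standard items on $[0,1]$. Add any item on $[c,c+1]$ whose fixed base density has a nondecreasing hazard rate and vanishes smoothly to order $k\ge1$ at the left endpoint. For all large $c$, every optimal menu contains an $(n-1)$-dimensional family of lotteries, and
$$\mathrm{Rev}-\mathrm{Rev}_m\ \ge\ \kappa\,c^{-1/k}\,m^{-4/(n-1)},$$
where $\kappa>0$ is independent of $c$ and $m$. The dependence on $c$ matches the order of the whole gain over selling the last item at price $c$. For nondecreasing densities, the dimension $n-1$ is the largest that can be necessary.

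2. **An abrupt transition for standard densities (Theorem 3).** For every $\beta\in(0,1/4]$ there are standard densities for which such a family is necessary at minimum valuation $c$, although separate sale of the last item is optimal from $(1+\beta)c$ onward.

3. **Positivity is necessary and sufficient (Theorem 4 and Corollary 1).** Among nondecreasing, continuously differentiable densities $g$ for the high item, the two-item determinism theorem holds if and only if $g(0)>0$.

4. **Upper bounds (Theorem 5).** For each fixed continuously differentiable density satisfying the hazard rate condition, $\mathrm{Rev}-\mathrm{Rev}_m$ is $O(m^{-4})$ for two items and $O(m^{-2/(n-1)})$ for $n$ items.

### 1.1 Method

We do not compute the whole optimal mechanism. We determine it on one open set, and show that any deviation there costs revenue.

Revenue splits into boundary terms and one-dimensional problems, one for each valuation vector $x$ of the low items. The problem at $x$ is solved by a posted price for the high item. At that price, the elasticity of demand equals a quantity that depends only on $x$. If the density is standard and $c$ is large, the elasticity is too large everywhere, and the price is $c$ for every $x$. If the density vanishes at $c$, the elasticity starts from zero, and the price varies with $x$ however large $c$ is. We arrange for it to be strongly concave in $x$.

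We then modify an arbitrary nearly optimal mechanism in two ways. The first modification shows that the mechanism nearly implements this price on a fixed ball. The second uses concavity to remove the error term. A volume estimate then bounds how well a finite menu can follow the price.

### 1.2 Prior Work

Daskalakis et al. (2017) express revenue as an integral against a signed measure, and exhibit two-item Beta distributions that need a continuum of lotteries. Giannakopoulos and Koutsoupias (2015) solve a class of two-item problems whose supports start at zero. Our equation for the price is the multi-item form of their equation (3). Our results concern shifted supports and any number of items, and the proofs need no complete dual solution.

Pavlov (2011) showed that, under the hazard rate condition, one may assume that every non-null option allocates some item with probability one. We use his idea of reconstructing a mechanism from its values on the upper boundary. Local surgery with supporting planes is also a familiar device in variational problems with a convexity constraint.

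The closest lower bound is due to Gonczarowski (2018). He proves that two Beta$(1,2)$ items need menu size $\Omega(\varepsilon^{-1/4})$ for additive error $\varepsilon$. We borrow his idea of charging a quadratic loss for approximating a curved boundary by flat pieces. His example has decreasing densities and violates the hazard rate condition. Our examples include fixed nondecreasing densities that need $\Omega(\varepsilon^{-(n-1)/4})$ options. Under the hazard rate condition, he proves a two-item upper bound of $O(\varepsilon^{-2})$, uniformly over distributions on $[0,1]^2$. Theorem 5 gives the sharp bound $O(\varepsilon^{-1/4})$, with a constant that depends on the density.

Babaioff et al. (2017) study menu size in the worst case over all product distributions, where the distribution may depend on $\varepsilon$. Here one distribution serves for all $\varepsilon$.

Section 2 sets up the model. Section 3 presents the lower bounds, and Section 4 examines their sharpness. Section 5 concludes. The longer proofs are in the appendices.

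## 2 Preliminaries

The buyer's valuation $z$ has density $f$ on $D=\prod_{i=1}^n[c_i,\bar z_i]\subset\mathbb R_+^n$. We identify an incentive compatible, individually rational mechanism with its utility function $u$. Such functions are exactly the nonnegative Lipschitz convex functions with $\nabla u\in[0,1]^n$ almost everywhere (Rochet, 1987). We call them *feasible*. The allocation is $\nabla u$, and the revenue is
$$R(u)=\mathbb E[z\cdot\nabla u(z)-u(z)].$$
An optimal mechanism exists by compactness. It has $u(c_1,\dots,c_n)=0$, so its payments are nonnegative. A mechanism with menu size $m$, counting the null option, is a maximum of $m$ affine functions.

If $f$ is continuously differentiable, integration by parts gives
$$R(u)=\int_D u\,d\mu. \tag{1}$$
Here $\mu$ has density $-(n+1)f-z\cdot\nabla f$ in the interior, density $\bar z_if$ on the face $z_i=\bar z_i$, and density $-c_if$ on the face $z_i=c_i$. The *hazard rate condition* says that the interior density is nonpositive. Products of nondecreasing densities satisfy it. The *power rate* of a one-dimensional density $\varphi$ is $t\varphi'(t)/\varphi(t)$.

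The result whose limits we study is the following.

**Theorem 1** (Thirumulanathan, 2026, Thm. 4). *Let $g_1,g_2$ be standard densities on $[0,b_1]$ and $[0,b_2]$. Let the two valuations be independent with densities $g_i(z_i-c_i)$. For every $c_1\ge0$ and all sufficiently large $c_2$, a deterministic mechanism is optimal.*

Put $d=n-1$. Items $1,\dots,d$ are the *low items*, with valuations $x=(x_1,\dots,x_d)$. Item $n$ is the *high item*, with valuation $c+s$. The variable $s$ is independent of $x$ and has a continuous density $g$ with support $[0,1]$. We write utilities as $u(x,s)$. Define
$$\bar G(s)=\int_s^1g,\qquad \eta(s)=\frac{(c+s)g(s)}{\bar G(s)}.$$
Thus $\eta(s)$ is the elasticity of demand for the high item at price $c+s$. It is nondecreasing whenever the hazard rate $g/\bar G$ is.

Let $\mathrm{Rev}_{\rm low}$ be the optimal revenue from the low items alone. Selling item $n$ at price $c$ shows that $\mathrm{Rev}\ge c+\mathrm{Rev}_{\rm low}$.

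## 3 Main Results

### 3.1 Lotteries at Every High Minimum Valuation

We first construct the low items. Put $r=1/(32n^2)$, and fix $\beta\in(0,1/4]$ and $\tau\in(0,r]$. Let $x_1,\dots,x_d$ be independent, each with density
$$\varphi(t)\propto\exp\int_0^t\frac{P(y)}{y}\,dy\quad\text{on }[0,1],\qquad P(y)=\frac\beta d\min\Big\{\frac y\tau,\ 1-y^2\Big\}.$$
The function $P(y)/y$ is nonnegative and extends continuously to zero, so $\varphi$ is standard. Its power rate is $P\in[0,1]$. Consequently,
$$\varphi(1)\ge1,\qquad \varphi(t)\ge t,\qquad \Pr(x_i\le t)\le t. \tag{2}$$
Define
$$\rho(x)=n+\sum_{i=1}^dP(x_i),\qquad \bar\rho(x)=n+\beta\Big(1-\frac{|x|^2}{d}\Big).$$
Then $n\le\rho\le\bar\rho\le n+\beta$, and $\rho=\bar\rho$ on $[\tau,1]^d$.

For $j=1,2,3$, let $B_j$ be the closed ball with center $(4r,\dots,4r)$ and radius $jr$. These balls lie in $[r,7r]^d$. On them, $\rho=\bar\rho$ and the density of $x$ is at least $r^d$.

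**Theorem 2.** *Fix $n\ge2$ and $\beta=1/4$. There is a $\tau$, depending only on $n$, with the following property. Let $g$ have a nondecreasing hazard rate. Suppose that $g(s)=s^k\gamma(s)$ near zero, where $k\ge1$, $\gamma$ is twice continuously differentiable, and $\gamma(0)>0$. Then there are $\kappa,K>0$ such that the following statements hold for all sufficiently large $c$.*

*(a) Let $\sigma(x)$ solve $\eta(\sigma(x))=\bar\rho(x)$. Every optimal mechanism satisfies*
$$u(x,s)=(s-\sigma(x))^+\qquad\text{on }B_1\times[0,1].$$
*Its allocations include $(q,1)$ for all $q$ in a nonempty open subset of $(0,1)^{n-1}$.*

*(b) For every $m\ge1$, we have $\mathrm{Rev}-\mathrm{Rev}_m\ge\kappa\,c^{-1/k}m^{-4/(n-1)}$.*

*(c) We have $\mathrm{Rev}-c-\mathrm{Rev}_{\rm low}\le Kc^{-1/k}$.*

Parts (b) and (c) say that a menu of size $m$ misses a fraction $\Omega(m^{-4/(n-1)})$ of the gain from selling item $n$ jointly with the others. This fraction does not shrink as $c$ grows.

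The proof uses only the following properties of the high item.

**Definition 1.** The pair $(g,c)$ is *admissible* if $\eta$ is nondecreasing and there is an interval $[s_-,s_+]$ such that:

- On $[s_-,s_+]$, the function $\eta$ is twice continuously differentiable, with $\eta'>0$ and $|\eta''|\le(\eta')^2$.
- $\eta(s_-)=n$ and $\eta(s_+)=n+\beta$.
- $s_+\le r/n$, $\bar G(s_+)\ge1/2$, and $g$ is nondecreasing on $[0,s_+]$.

For an admissible pair, put
$$\ell=s_+-s_-,\qquad \lambda=\frac{\ell}{2d},\qquad \sigma=\eta^{-1}\circ\bar\rho.$$

**Lemma 1.** *For an admissible pair, $\eta'\ge\beta/(2\ell)$ on $[s_-,s_+]$. On $[0,1]^d$, the eigenvalues of $-\nabla^2\sigma$ lie in $[\lambda,12\lambda]$, and $-\nabla\sigma\in[0,1]^d$.*

Integrating by parts in $x$ alone gives
$$R(u)=\varphi(1)\sum_{i=1}^d\mathbb E[u\mid x_i=1]+\mathbb E_x\,C_x(u(x,\cdot)), \tag{3}$$
where
$$C_x(v)=\mathbb E_s[(c+s)v'(s)-\rho(x)v(s)]=-\rho(x)v(0)-\int_0^1v'(s)a_x(s)\,ds,$$
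$$a_x(s)=(\rho(x)-\eta(s))\bar G(s).$$
We call the two parts of (3) the *face terms* and the *column terms*.

For $x\in B_3$, the function $a_x$ is positive below $\sigma(x)$ and negative on $(\sigma(x),1)$. The *deficit* of $u$ in column $x$ is
$$\begin{aligned}\Gamma_x(u)&=C_x\big((s-\sigma(x))^+\big)-C_x(u(x,\cdot))\\&=\rho(x)u(x,0)+\int_0^1\big|\partial_su-\mathbf 1_{s>\sigma(x)}\big|\,|a_x|\,ds.\end{aligned} \tag{4}$$
Finally, define
$$u_i(x,s)=u(x_{-i},1,s)-(1-x_i),\qquad \hat u=\max_{i\le d}u_i.$$
Since the slopes of $u$ are at most one, $\hat u\le u$.

In the next four lemmas, $(g,c)$ is admissible, $u$ is feasible, and $\varepsilon=\mathrm{Rev}-R(u)$.

**Lemma 2.** *We have $\mathrm{Rev}\le c+\mathrm{Rev}_{\rm low}+(n+1)s_+$. If $\varepsilon\le\tau\ell$, then $\hat u(x,s_+)\le-\ell$ for all $x\in B_3$.*

**Lemma 3.** *If $\varepsilon\le\tau\ell$, then $\mathbb E[\Gamma_x(u)\mathbf 1_{B_3}]\le\varepsilon+d\tau\ell$.*

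**Lemma 4.** *Let $\tau$ be sufficiently small in terms of $n$ and $\beta$. If $\varepsilon\le\tau\ell$, then $\mathbb E[\Gamma_x(u)\mathbf 1_{B_1}]\le\varepsilon$.*

**Lemma 5.** *If $u$ has menu size at most $m$, then $\mathbb E[\Gamma_x(u)\mathbf 1_{B_1}]\ge\kappa_0\ell m^{-4/d}$, where $\kappa_0>0$ depends only on $n$ and $\beta$.*

Lemmas 1–5 are proved in Appendix A.

**Proof of Theorem 2.** Choose $\tau$ by Lemma 4, and first consider any admissible pair.

If $u$ is optimal, Lemma 4 gives $\Gamma_x(u)=0$ almost everywhere on $B_1$. By (4) and continuity, $u=(s-\sigma(x))^+$ on $B_1\times[0,1]$. Above the threshold, the allocation is $(-\nabla\sigma(x),1)$. By Lemma 1 and the inverse function theorem, $-\nabla\sigma$ maps the interior of $B_1$ onto an open subset of $(0,1)^d$. Lemmas 4 and 5 also give
$$\mathrm{Rev}-\mathrm{Rev}_m\ge\min\{\tau,\kappa_0\}\,\ell\,m^{-4/d}. \tag{5}$$

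It remains to check admissibility. As $c\to\infty$, the function $t\mapsto\eta(c^{-1/k}t)$ converges to $\gamma(0)t^k$, together with two derivatives, uniformly on compact subsets of $(0,\infty)$. The ratio $|\eta''|/(\eta')^2$ is unchanged by rescaling the argument. For the limit function it equals $(k-1)/(k\gamma(0)t^k)$. This is less than $1/2$ wherever the limit function is at least $n$. Also, $g$ is increasing near zero.

Hence $(g,c)$ is admissible for all large $c$, and both $s_+$ and $\ell$ are of order $c^{-1/k}$. Part (a) follows from the argument above, part (b) from (5), and part (c) from Lemma 2. ∎

### 3.2 Examples

**Example 1.** Let $g(s)=2s$, so that $k=1$. All $n$ densities are nondecreasing and continuously differentiable. The only departure from being standard is that $g(0)=0$. Solving $2s(c+s)/(1-s^2)=\bar\rho$ gives
$$\sigma=\frac{\bar\rho}{c+\sqrt{c^2+\bar\rho(\bar\rho+2)}}.$$
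For two items, $\bar\rho(x)=(9-x^2)/4$. When $c$ is large, a buyer with $x\in B_1$ and $s>\sigma(x)$ receives item 2 surely. He receives item 1 with probability $-\sigma'(x)\sim x/(4c)$, so each value of $x$ gets its own lottery.

**Example 2.** Let $g(s)=30s^2(1-s)^2$, the Beta$(3,3)$ density. It is log-concave, so its hazard rate is nondecreasing, and $k=2$. With three items and large $c$, every optimal menu contains a two-dimensional family of lotteries. A menu of size $m$ loses $\Omega(c^{-1/2}m^{-2})$.

### 3.3 Standard Densities Just Below Separate Sale

One might expect the optimal menu to simplify gradually as the minimum valuation rises. For standard densities, the entire change can take place within an arbitrarily small factor.

**Theorem 3.** *Fix $n\ge2$ and $\beta\in(0,1/4]$, and choose $\tau$ by Lemma 4. For sufficiently large $c$, give the high item the standard base density*
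$$g(s)=\frac nc+2\Big(1-\frac nc\Big)s.$$

*(a) If its minimum valuation is $c$, the conclusions of Theorem 2(a) and (b) hold with $k=1$.*

*(b) If its minimum valuation is $c'\ge(1+\beta)c$, with the same $g$, it is optimal to sell item $n$ separately at price $c'$.*

**Proof.** (a) We have $\eta(0)=n$. As $c\to\infty$, the function $t\mapsto\eta(t/c)$ converges to $n+2t$, together with two derivatives, uniformly on bounded intervals. So the pair is admissible, with $s_-=0$ and $\ell\sim\beta/(2c)$. The proof of Theorem 2 now applies.

(b) At minimum valuation $c'$, we have $\eta\ge c'g(0)\ge n+\beta\ge\rho$, so $a_x\le0$. Replace any feasible $u$ by $u(x,0)+s$. This weakly increases every term of (3), and it sells item $n$ separately at price $c'$. ∎

### 3.4 Discussion

*The dimension of the menu.* Under the hazard rate condition, some optimal mechanism uses only the null allocation and allocations with a coordinate equal to one (Pavlov, 2011; see also (10) below). These allocations form an $(n-1)$-dimensional set. Example 1 and Theorem 3 therefore attain the largest possible dimension.

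*The three-item conjecture.* The conjecture of Thirumulanathan (2026) concerns positive densities, and Theorem 2 does not contradict it. The theorem shows that the conjecture becomes false if positivity is dropped at the minimum valuation of the high item.

## 4 Sharpness of the Results

Theorem 2 assumes a definite order of vanishing. For two items, no such assumption is needed to rule out deterministic mechanisms.

**Theorem 4.** *Let item 1 have a continuously differentiable density $f_1$ on $[c_1,\bar z_1]$ that is positive in the interior, with $c_1f_1(c_1)<1$. Suppose that one of the following holds:*

- *the power rate of $f_1$ is strictly decreasing;*
- *the power rate of $f_1$ is nonincreasing, and $c_1f_1(c_1)>0$.*

*Let $g$ be continuously differentiable, with a nondecreasing hazard rate and $g(0)=0$. Then no deterministic mechanism is optimal when $c$ is sufficiently large.*

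The theorem applies to two Beta$(3,3)$ items for every fixed $c_1\ge0$, because the power rate
$$\frac{2x}{x-c_1}-\frac{2x}{c_1+1-x}$$
is strictly decreasing. Lotteries are thus necessary for all large $c_2$ in the example of Thirumulanathan (2026). The theorem also gives a converse to Theorem 1.

**Corollary 1.** *Let $g_2$ be nondecreasing and continuously differentiable, with support $[0,1]$. The conclusion of Theorem 1 holds for every standard $g_1$ if and only if $g_2(0)>0$.*

**Proof.** Sufficiency is Theorem 1. For necessity, apply Theorem 4 with item 1 uniform on $[1/2,3/2]$. ∎

We next bound the loss from a finite menu from above.

**Theorem 5.** *Let $f$ be a continuously differentiable joint density on $D$ that satisfies the hazard rate condition. Then $\mathrm{Rev}-\mathrm{Rev}_m=O(m^{-2/(n-1)})$. If $n=2$, then $\mathrm{Rev}-\mathrm{Rev}_m=O(m^{-4})$. The implied constants depend on $f$.*

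Theorems 4 and 5 are proved in Appendix B.

For each fixed large $c$, the two-item instances of Example 1 and Theorem 3(a) therefore satisfy $\mathrm{Rev}-\mathrm{Rev}_m=\Theta(m^{-4})$. No instance with two standard densities has a slower rate.

## 5 Conclusion

Within the class of nondecreasing, continuously differentiable densities, the two-item determinism theorem holds exactly when the density of the high item is positive at its minimum valuation. If that density vanishes smoothly to finite order, then at every high minimum valuation the optimal menu can have dimension $n-1$, and additive error $\varepsilon$ can require $\Omega(\varepsilon^{-(n-1)/4})$ options.

The exponent is exact for two items. For $n\ge3$, the worst exponent for a fixed instance with standard densities lies between $(n-1)/4$ and $(n-1)/2$. We leave its exact value open.

## APPENDIX

## A. Proofs in Section 3

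**Proof of Lemma 1.** We have $|(\log\eta')'|\le\eta'$. Hence $\eta'$ varies by a factor of at most $e^\beta<2$ on $[s_-,s_+]$. Its average there is $\beta/\ell$, so
$$\frac{\beta}{2\ell}\le\eta'\le\frac{2\beta}{\ell}.$$
Let $\psi=\eta^{-1}$. Then $\ell/(2\beta)\le\psi'\le2\ell/\beta$ and $|\psi''|\le\psi'$. Moreover,
$$-\nabla^2\sigma=\frac{2\beta}{d}\psi' I-\psi''\,\nabla\bar\rho\,\nabla\bar\rho^{\top},\qquad |\nabla\bar\rho|^2\le\frac{4\beta^2}{d}\le\frac\beta d.$$
The eigenvalues therefore lie between $\beta\psi'/d\ge\lambda$ and $3\beta\psi'/d\le12\lambda$. Finally, $-\partial_i\sigma=2\beta\psi'x_i/d\in[0,4\ell]\subset[0,1]$. ∎

The remaining proofs use three tools.

*Raising the slope in $s$.* For $t\in[0,1]$, put
$$T_tu(x,s)=u(x,\min\{s,t\})+(s-t)^+.$$
Suppose that $u$ is convex with slopes in $[0,1]$. Then $u-s$ is convex and nonincreasing in $s$, so its composition with the concave function $\min\{s,t\}$ is convex. Thus $T_tu$ is also convex with slopes in $[0,1]$. The difference $T_tu-u$ vanishes for $s\le t$ and is nondecreasing in $s$.

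*Improving a column.* Let $\underline\sigma(x)=\eta^{-1}(\rho(x))\in[s_-,\sigma(x)]$. It equals $\sigma(x)$ on $[\tau,1]^d$. A Lipschitz function $h$ satisfies $C_x(h)\ge0$ in each of the following cases:

- **(M1)** $h\le0$ on $[0,\underline\sigma(x)]$, and $h$ is nondecreasing on $[\underline\sigma(x),1]$.
- **(M2)** $h\le0$ on $[0,s_+]$, and $h=0$ on $[s_+,1]$.

To see this, note that $a_x=\rho(x)\bar G-(c+s)g$ is nonincreasing on $[0,s_+]$. For $t\le s_+$, integration by parts gives
$$C_x(h)=-cg(0)h(0)+\int_0^th\,da_x-a_x(t)h(t)-\int_t^1h'a_x\,ds.$$
Take $t=\underline\sigma(x)$ for (M1) and $t=s_+$ for (M2). Every term is then nonnegative.

*Bounding the deficit.* Put
$$w(x)=u(x,s_+)-s_+,\qquad e=w+\sigma.$$
We claim that
$$\Gamma_x(u)\ge\frac{\beta}{32}\min\Big\{|e(x)|,\ \frac{e(x)^2}{\ell}\Big\}\qquad(x\in B_3). \tag{6}$$
Indeed,
$$|e(x)|\le u(x,0)+\int_0^{s_+}\big|\partial_su-\mathbf 1_{s>\sigma(x)}\big|\,ds.$$
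The values of $s$ within $|e(x)|/4$ of $\sigma(x)$ contribute at most $|e(x)|/2$ to the right side. On $B_3$ we have $\rho-n\ge\beta/2$. Together with Lemma 1 and $\bar G(s_+)\ge1/2$, this gives
$$|a_x(s)|\ge\frac\beta4\min\Big\{1,\frac{|s-\sigma(x)|}{\ell}\Big\}\qquad(0\le s\le s_+).$$
Substituting in (4) proves (6).

**Proof of Lemma 2.** For a Lipschitz function $v$ of $x$, put
$$R_{\rm low}(v)=\mathbb E[x\cdot\nabla v-v]=\varphi(1)\sum_i\mathbb E[v\mid x_i=1]-\mathbb E[\rho v].$$
This functional is linear, $R_{\rm low}(1)=-1$, and
$$R_{\rm low}(v)\ge-(n+1)\mathbb E[v]\qquad\text{whenever }v\ge0. \tag{7}$$

Let $\omega=u(\cdot,s_+)$, which is feasible for the low items. By (3) and (M1), $R(u)\le R(T_{s_+}u)$. Also,
$$0\le\omega(x)+s-T_{s_+}u(x,s)\le s_+.$$
Applying (7) for each $s$ gives
$$R(u)\le\mathbb E_s\big[R_{\rm low}(T_{s_+}u(\cdot,s))+c+s\big]\le R_{\rm low}(\omega)+c+(n+1)s_+.$$
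This proves the first assertion.

Now let $\varepsilon\le\tau\ell$. Since $\mathrm{Rev}\ge c+\mathrm{Rev}_{\rm low}$, the last display yields
$$\mathrm{Rev}_{\rm low}-R_{\rm low}(\omega)\le(n+2)s_+\le2r.$$
The function $(\omega-4r)^+=\omega-4r+(4r-\omega)^+$ is feasible. By (7),
$$\mathrm{Rev}_{\rm low}\ge R_{\rm low}(\omega)+4r-4r(n+1)\Pr(\omega<4r).$$
Combining these bounds with (2), we obtain
$$\Pr(\omega<4r)\ge\frac1{2n+2}>16rd\ge\Pr\big(\min_ix_i<16r\big).$$
Hence some $y\in[16r,1]^d$ has $\omega(y)<4r$.

Each $u_i$ is nondecreasing and has slope exactly one in $x_i$. For $x\in B_3$, it follows that
$$u_i(x,s_+)\le u_i(y,s_+)-9r\le\omega(y)-9r<-\ell.\qquad∎$$

**Proof of Lemma 3.** We compare $u$ with the feasible function
$$u^1=\max\{0,\ s-\sigma(x),\ T_{s_-}\hat u\}.$$
Let $\Delta_i=T_{s_-}u_i-u_i$. This function does not depend on $x_i$, vanishes for $s\le s_-$, and is nondecreasing in $s$. On the face $x_i=1$ we have $u^1\ge u+\Delta_i$. Since $\varphi(1)\ge1$, the face terms increase by at least $\sum_i\mathbb E[\Delta_i]$.

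Fix a column $x$. Write $\underline\sigma=\underline\sigma(x)$, and put
$$v(s)=\max\{0,\ s-\underline\sigma,\ T_{s_-}\hat u(x,s)\},\qquad \Delta(s)=\sum_i\Delta_i(x,\min\{s,\underline\sigma\}).$$
On $[0,\underline\sigma]$ we have $v\le u(x,\cdot)+\Delta$. On $[\underline\sigma,1]$, the function $v$ has slope one and $\Delta$ is constant. So (M1) applies to $v-u(x,\cdot)-\Delta$, and
$$C_x(v)-C_x(u(x,\cdot))\ge C_x(\Delta)=-\int_{s_-}^{\underline\sigma}\Delta'\,(\rho-\eta)\bar G\,ds\ge-\beta\sum_i\mathbb E_s[\Delta_i].$$

The functions $v$ and $u^1(x,\cdot)$ agree on $[0,\underline\sigma]$, and both have slope one on $[\sigma(x),1]$. Between these intervals, $|a_x|\le\beta$. Their column values therefore differ by at most $\beta\ell$. They coincide when $x\in[\tau,1]^d$, and the remaining columns have probability at most $d\tau$.

For $x\in B_3$, Lemma 2 gives
$$T_{s_-}\hat u(x,s)\le-\ell+(s-s_-)^+\le(s-\sigma(x))^+.$$
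Thus $u^1=(s-\sigma(x))^+$ in these columns, and the gain in each is exactly $\Gamma_x(u)$. Adding the face and column terms gives
$$\varepsilon\ge R(u^1)-R(u)\ge(1-\beta)\sum_i\mathbb E[\Delta_i]+\mathbb E[\Gamma_x(u)\mathbf 1_{B_3}]-d\tau\beta\ell.$$
The first term on the right is nonnegative, which proves the lemma. ∎

**Proof of Lemma 4.** In this proof, $K$ denotes constants that depend only on $n$ and $\beta$.

*Step 1: a pointwise bound.* By Lemma 3 and (6),
$$\int_{B_3}\min\{|e|/\ell,\ (e/\ell)^2\}\,dx\le K\tau.$$
For every $t\ge0$ we have $t\le\sqrt\tau+\min\{t,t^2\}/\sqrt\tau$. Hence $\int_{B_3}|e|\,dx\le K\ell\sqrt\tau$.

By Lemma 1, the function $e+6\lambda|x|^2$ is convex. Averaging it over a ball of radius $\zeta\le r$ about $x\in B_2$ gives
$$e(x)\le K\ell\sqrt\tau\,\zeta^{-d}+6\lambda\zeta^2.$$
Take $\zeta=r/12$, and recall that $\ell=2d\lambda$. For $\tau$ small enough in terms of $n$ and $\beta$, we obtain
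$$e\le\delta:=\lambda r^2/12\qquad\text{on }B_2. \tag{8}$$

*Step 2: removing options inside $B_2$.* Put $w_1=\max\{w,-\sigma\}$. Let $w_2$ be the supremum of $-\sigma$ and all affine functions that support $w_1$ at points of $(0,1)^d\setminus B_2$. Then $w_2$ is convex with slopes in $[0,1]$. It satisfies $-\sigma\le w_2\le w_1$, and $w_2=w_1$ outside $B_2$. We claim that
$$w_2=-\sigma\qquad\text{on }B_1. \tag{9}$$

Let $x\in B_1$, and let $L$ support $w_1$ at $y\notin B_2$. Let $y'$ be the point where the segment from $x$ to $y$ leaves $B_2$. Let $y''$ be the midpoint of $x$ and $y'$.

The convex function $h=w_1-L$ is nonnegative and vanishes at $y$. It is therefore nonincreasing along the segment, and $0\le h(y')\le h(y'')$. By (8), $0\le w_1+\sigma\le\delta$ on $B_2$. Since $-\sigma$ is $\lambda$-strongly convex and $|x-y'|\ge r$,
$$\begin{aligned}h(x)&\ge h(x)+h(y')-2h(y'')\\&=w_1(x)+w_1(y')-2w_1(y'')\ge\frac{\lambda r^2}{4}-2\delta=\delta.\end{aligned}$$
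Thus $L(x)\le w_1(x)-\delta\le-\sigma(x)$, which proves (9).

*Step 3: comparing revenues.* The function
$$u^2=\max\{0,\ s+w_2(x),\ T_{s_+}\hat u\}$$
is feasible, and $u^2\ge u$ on every face $x_i=1$. In each column we pass from $u$ to $u^2$ by four moves. None of them decreases $C_x$.

1. Replace $u$ by $T_{s_+}u$. This is covered by (M1).
2. Replace the result by $\max\{0,s+w(x),T_{s_+}\hat u\}$. This lowers the function and leaves it unchanged for $s\ge s_+$, so (M2) applies.
3. Take the maximum with $s-\sigma(x)$. The increase is nondecreasing in $s$ and vanishes for $s\le\sigma(x)$, so (M1) applies. If $x\notin B_2$, we have now reached $u^2$.
4. If $x\in B_2$, Lemma 2 gives $T_{s_+}\hat u\le(s-\sigma(x))^+$. The current function is therefore $(s+w_1(x))^+$, while $u^2=(s+w_2(x))^+$. The change is nonpositive, and it is constant for $s\ge\sigma(x)=\underline\sigma(x)$. So (M1) applies.

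By (9), the total gain in a column $x\in B_1$ is $\Gamma_x(u)$. Hence
$$\varepsilon\ge R(u^2)-R(u)\ge\mathbb E[\Gamma_x(u)\mathbf 1_{B_1}].\qquad∎$$

**Proof of Lemma 5.** The function $w$ is a maximum of at most $m$ affine functions. So $B_1$ splits into at most $m$ compact convex cells with null overlaps, and $e$ is $\lambda$-strongly concave on each cell. Put
$$\delta_m=\frac{\lambda r^2}{16d}(4m)^{-2/d}.$$

Fix a cell $A$, and let $x_0$ maximize $e$ on $A$. Let $V(t)$ be the volume of $\{x\in A:e(x_0)-e(x)\le t\}$. By strong concavity, this set lies in a ball of radius $\sqrt{2t/\lambda}$. Contracting it toward $x_0$ shows that $V(\alpha t)\ge\alpha^dV(t)$ for $0\le\alpha\le1$.

Take $t=e(x_0)+\delta_m$, and consider the part of $A$ where $|e|<\delta_m$. It is empty if $t\le0$.

- If $0<t<8d\delta_m$, this part lies in a ball of radius $r(4m)^{-1/d}$. Its volume is at most $|B_1|/(4m)$.
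- If $t\ge8d\delta_m$, its volume is at most
$$V(t)-V(t-2\delta_m)\le\big(1-(1-2\delta_m/t)^d\big)|A|\le|A|/4.$$

Summing over the cells shows that $|e|\ge\delta_m$ on at least half of $B_1$. Since $\delta_m\le\ell$, inequality (6) gives
$$\mathbb E[\Gamma_x(u)\mathbf 1_{B_1}]\ge r^d\cdot\frac{|B_1|}{2}\cdot\frac{\beta\delta_m^2}{32\ell}=\kappa_0\ell m^{-4/d}.\qquad∎$$

## B. Proofs in Section 4

**Proof of Theorem 4.** Write $x=z_1$ and $\rho(x)=2+xf_1'(x)/f_1(x)$. Suppose that a deterministic mechanism is optimal. It has the form
$$u=\max\{u_0,\ s-t\},\qquad u_0=\max\{0,\ x-p,\ x+s-p'\},$$
where $t\ge0$ and prices may be infinite. We first show that item 2 is almost never sold alone.

Suppose instead that $A=\{s-t>u_0\}$ has positive probability. Its projection on the $x$-axis is an interval starting at $c_1$. Its section at $x$ is $(b(x),1]$, where $b(x)=t+(x-p)^+$ is nondecreasing. Integrating (1) over $s$, the $x$-marginal of $\mu|_A$ has three parts:

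- an atom $-c_1f_1(c_1)\bar G(b(c_1))$ at $c_1$;
- the density $M(x)=\big(\eta(b(x))-\rho(x)\big)\bar G(b(x))f_1(x)$ on the projection;
- a nonnegative atom, possibly zero, at $\bar z_1$.

The factor $\eta(b(x))-\rho(x)$ is nondecreasing. If $M$ is not identically zero, choose $x_0\in[c_1,\bar z_1]$ with $M\le0$ to its left and $M\ge0$ to its right. If $M$ is identically zero, then $\rho$ is not strictly decreasing, so the atom at $c_1$ is negative. In that case choose $x_0=\bar z_1$. In both cases,
$$\int_A(x-x_0)\,d\mu>0.$$

Replace the option $s-t$ by the lottery $s-t+\alpha(x-x_0)$. The right derivative of $u$ at $\alpha=0$ is $x-x_0$ on $A$, is $(x-x_0)^+$ on the tie set $\{s-t=u_0\}$, and is zero elsewhere.

The tie set lies in at most three lines. Since $A$ has positive probability, none of them contains the left or the top edge. The bottom edge carries no mass because $g(0)=0$. So $\mu$ is nonnegative on the tie set. By dominated convergence in (1), revenue strictly increases for small $\alpha>0$. This contradicts optimality.

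The mechanism therefore sells only item 1 alone and the bundle. Let the bundle have price $p_B$ and be sold with probability $\pi$. For large $c$, it must be sold with positive probability, so $p_B\le\bar z_1+c+1$. Also,
$$c\le\mathrm{Rev}\le\pi p_B+(1-\pi)\bar z_1.$$
If such mechanisms were optimal along a sequence $c\to\infty$, these inequalities would force $\pi\to1$. Hence $p_B\le c+c_1+o(1)$, and so $\mathrm{Rev}\le c+c_1+o(1)$.

On the other hand, $c_1f_1(c_1)<1$ implies that a posted price slightly above $c_1$ earns more than $c_1$ from item 1. Individual sale thus exceeds $c+c_1$ by a positive constant, which is a contradiction. ∎

**Proof of Theorem 5.** Let $u$ be optimal, and put $u_i(z)=u(z_{-i},\bar z_i)-(\bar z_i-z_i)$ for $1\le i\le n$. The function $\max\{0,u_1,\dots,u_n\}$ is feasible, is at most $u$, and equals $u$ on the upper faces. Elsewhere $\mu$ is nonpositive. By (1), we may therefore assume that
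$$u=\max\{0,u_1,\dots,u_n\}. \tag{10}$$

*Any number of items.* We use the classical approximation argument of Bronshtein and Ivanov (1975). The function $v=u_i-z_i$ is convex and Lipschitz in $n-1$ variables. Take a maximal $\zeta$-separated subset of the bounded set $\{y+\nabla v(y)\}$, where $y$ ranges over interior points of differentiability. It has $O(\zeta^{-(n-1)})$ elements.

For each such $y$, the tangent plane at some selected point $y'$ has error at $y$ at most
$$(\nabla v(y)-\nabla v(y'))\cdot(y-y')\le\tfrac14\big|y+\nabla v(y)-y'-\nabla v(y')\big|^2\le\zeta^2/4.$$
Keeping only the selected tangent planes changes $u$ uniformly by $O(\zeta^2)$. By (1), the revenue changes by $O(\zeta^2)$. This proves the first bound.

*Two items.* Write (10) as
$$u=\max\{0,\ z_1+z_2+v_1(z_1),\ z_1+z_2+v_2(z_2)\},$$
where each $v_i$ is convex and $q_i=-v_i'\in[0,1]$. Partition $D$ into $A_0,A_1,A_2$ according to the first of these three functions that attains the maximum. For continuous $h$, put
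$$L_i(h)=\int_{A_i}h(z_i)\,d\mu.$$
We approximate $v_i$ while preserving $L_i(v_i)$, so that there is no first-order loss.

*Step 1: the nodes.* Fix an integer $N$. On axis $i$, take as nodes:

- the endpoints of $N$ equal subintervals;
- for each $j\le N$, a point where the monotone function $q_i$ crosses $(j/N)^3$, if it does;
- the endpoints of the zero sets of the pairwise differences of the three functions, along the lower edge parallel to axis $i$.

Along that edge each difference is monotone, so the third class has at most six points. There are $O(N)$ nodes in total. Call the open intervals between consecutive nodes *blocks*.

*Step 2: the finite menu.* On each block, replace the measure $v_i''$ by a nonnegative measure with at most three atoms in the closed block. Choose it to preserve the integrals of the three continuous functions
$$1,\qquad y,\qquad y\mapsto L_i\big((y-\cdot)^+\big).$$
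This is possible by Carathéodory's theorem.

Let $\tilde v_i$ be the resulting piecewise affine convex function, and put $e_i=\tilde v_i-v_i$. Thus $e_i(z_i)$ is the integral of $(y-z_i)^+$ against the change of measure. The first two conditions confine the effect of each replacement to its block, so $e_i=0$ at every node. The third gives $L_i(e_i)=0$.

Within a block, the slopes of $\tilde v_i$ lie between the end slopes of $v_i$. Substituting $\tilde v_i$ for $v_i$ therefore gives a feasible $\tilde u$ with $O(N)$ options.

On each block, $q_i$ lies in $[(j/N)^3,((j+1)/N)^3]$ for some $j$. The error $|e_i|$ is at most the block length times the variation of $q_i$. Hence
$$|e_i|=O(N^{-2}q_i^{2/3})\ \text{ if }j\ge1,\qquad |e_i|=O(N^{-4})\ \text{ if }j=0. \tag{11}$$

*Step 3: the remainder.* Put
$$E=\tilde u-u-e_1\mathbf 1_{A_1}-e_2\mathbf 1_{A_2}.$$
Then $0\le E\le|e_1|+|e_2|$ and $R(\tilde u)-R(u)=\int E\,d\mu$. Moreover, $E>0$ only where the original maximizer is strictly overtaken.

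This never happens on the two lower edges. There the pairwise differences remain monotone and are unchanged at the nodes, so their weak signs are preserved. The upper edges carry nonnegative mass, and the interior density of $\mu$ is bounded. It thus suffices to prove that $\int_DE\,dz=O(N^{-4})$.

First suppose that the change of maximizer involves the zero function. Then $|z_1+z_2+v_i(z_i)|=O(N^{-2})$ for some $i$. This expression has slope one in the other coordinate, so these points have area $O(N^{-2})$. They contribute $O(N^{-4})$.

Otherwise, $|v_1(z_1)-v_2(z_2)|\le|e_1|+|e_2|$. By symmetry, consider only the points with $|e_2|\le|e_1|$, and fix $z_2$. The blocks with $j=0$ contribute $O(N^{-4})$.

For an integer $p\ge0$, consider the remaining points in the interval where $2^{-p-1}<q_1\le2^{-p}$. By (11), both $E$ and $|v_1(z_1)-v_2(z_2)|$ are $O(N^{-2}2^{-2p/3})$ at these points. Since $v_1$ decreases at rate at least $2^{-p-1}$ on this interval, the points occupy length $O(N^{-2}2^{p/3})$. They contribute $O(N^{-4}2^{-p/3})$.

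Summing over $p$ and integrating over $z_2$ gives $O(N^{-4})$. Taking $N$ proportional to $m$ completes the proof. ∎
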